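# A Short Proof of the Weak Convergence of Approximate Reflection Coupling and of its Application to Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki proved that the approximate reflection coupling (ARC) converges weakly, along a subsequence, to a true coupling. We give a shorter proof under weaker moment assumptions. Replacing the cut-off in the noise by an indicator produces an exact coupling, and one application of Itô's formula shows that it lies within $O(\varepsilon^{1/2})$ of the ARC. No martingale problem, local time or Kolmogorov tightness criterion is needed. We also derive Suzuki's three time-uniform bounds for stochastic gradient Langevin dynamics from a single estimate, which we prove with an explicit piecewise polynomial function.

*Keywords:* Reflection Coupling; Stochastic Differential Equation; Langevin Dynamics; Non-convex Optimization

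## 1. Introduction

To compare the laws of two diffusions, one tries to realize both on one probability space so that they stay close. Such a joint realization is called a coupling. For drifts that are not contractive, the basic tool is the reflection coupling of Lindvall and Rogers [11]. If $X$ is driven by $dW_t$, then $Y$ is driven by $(I_d-2e_te_t^\top)dW_t$, where $e_t$ is the direction of $X_t-Y_t$, and the processes are identified once they meet.

Processes with different drifts cannot be identified in this way. One remedy interpolates between reflection and synchronous coupling near the diagonal by means of a second Brownian motion [4, 6]. Suzuki [14] keeps a single Brownian motion and drives the second process by

$$
\big(I_d-2h_\varepsilon(|X_t-Y_t^{(\varepsilon)}|)\,e_te_t^\top\big)\,dW_t, \tag{1.1}
$$

where $h_\varepsilon$ passes from $0$ to $1$ on $[\varepsilon,2\varepsilon]$. This is the approximate reflection coupling (ARC). The matrix in (1.1) is not orthogonal when $0<h_\varepsilon<1$, so in general $Y^{(\varepsilon)}$ has the wrong law. The main theorem of [14] says that the right law is recovered in the limit.

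The proof in [14] first obtains tightness from moments of order $p>2$ and Kolmogorov's criterion. It then derives a semimartingale decomposition of $|X-Y^{(\varepsilon)}|$, bounds its local times, and passes to the limit in a martingale problem. Bao and Wang [2, Proposition 2.2] later proved a version for particle systems, again by first establishing moment bounds and tightness for the approximating processes.

In this paper, we correct the law before taking the limit. Replacing $h_\varepsilon$ by the indicator of $[2\varepsilon,\infty)$ *along the paths of the ARC* turns (1.1) into a Brownian increment. We show that this changes the solution very little. Weak convergence then follows because the couplings of two fixed laws form a compact set. We also give a short proof of the second main theorem of [14], on stochastic gradient Langevin dynamics (SGLD). Both proofs rely only on textbook stochastic calculus and weak convergence.

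Section 2 states the two theorems, and Section 3 contains the whole proof of the first. Sections 4 and 5 prove the second, using two elementary moment computations from the Appendix.

## 2. Main Result

We write $|\cdot|$ for the Euclidean norm, $\chi$ for indicators, $\mathcal L(\xi)$ for the law of $\xi$, and $\|\xi\|_{L^2}=E[|\xi|^2]^{1/2}$. The space $\mathcal C=C([0,\infty);\mathbb R^d)$ carries the topology of locally uniform convergence, and $\|\varphi\|_t=\sup_{s\le t}|\varphi(s)|$.

Fix a filtration $\{\mathcal F_t\}$ with the usual conditions and a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$. Let $X_0,Y_0$ be $\mathcal F_0$-measurable random vectors. Let $V$ be a continuous adapted process with $V_0=0$ and finite total variation $\check V_t$ on each $[0,t]$. Let $G:[0,\infty)\times\mathcal C\to\mathbb R^d$ be progressively measurable.

**Assumption 2.1.** *We have $E|Y_0|<\infty$. For each $t\ge0$, $E[\check V_t]<\infty$ and there is a constant $K(t)$ such that, for $s\le t$ and $\varphi,\psi\in\mathcal C$,*

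$$
|G(s,\varphi)-G(s,\psi)|\le K(t)\|\varphi-\psi\|_s,\qquad |G(s,\varphi)|\le K(t)(1+\|\varphi\|_s).
$$

For $\sigma\neq0$, define $X$ and $Y$ by

$$
X_t=X_0+V_t+\sigma W_t,\qquad Y_t=Y_0+\int_0^tG(s,Y)\,ds+\sigma W_t .
$$

For $0<\varepsilon\le1$, let $h_\varepsilon:\mathbb R\to[0,1]$ be any $C^1$ function with $h_\varepsilon(a)=0$ for $|a|\le\varepsilon$ and $h_\varepsilon(a)=1$ for $|a|\ge2\varepsilon$. The ARC is the pair $(X,Y^{(\varepsilon)})$, where

$$
Y^{(\varepsilon)}_t=Y_0+\int_0^tG(s,Y^{(\varepsilon)})\,ds+\sigma N_t,\qquad N_t=\int_0^t(I_d-2h_se_se_s^\top)\,dW_s. \tag{2.1}
$$

Here and below we suppress $\varepsilon$ in the abbreviations

$$
Z_t=X_t-Y^{(\varepsilon)}_t,\qquad r_t=|Z_t|,\qquad e_t=Z_t/r_t,\qquad h_t=h_\varepsilon(r_t),
$$

with $e_t=0$ when $r_t=0$. The map $z\mapsto h_\varepsilon(|z|)zz^\top/|z|^2$ is bounded and Lipschitz. Hence (2.1) has a unique strong solution, by the standard theorem for functional Lipschitz coefficients [13, Theorem V.7].

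**Theorem 2.2.** *Suppose that Assumption 2.1 holds.*

1. *For each $\varepsilon$, there is a process $\hat Y^{(\varepsilon)}$ on the same probability space with $\mathcal L(\hat Y^{(\varepsilon)})=\mathcal L(Y)$ and*
$$
E\big[\|Y^{(\varepsilon)}-\hat Y^{(\varepsilon)}\|_t^2\big]\le C_t\,\varepsilon,\qquad t\ge0,
$$
*where $C_t$ depends neither on $\varepsilon$ nor on $h_\varepsilon$.*
2. *Every sequence $\varepsilon\to0$ has a subsequence $\varepsilon_\ell$ along which $\mathcal L(X,Y^{(\varepsilon_\ell)})$ converges weakly on $\mathcal C\times\mathcal C$ to a coupling of $\mathcal L(X)$ and $\mathcal L(Y)$.*

Part (2) is Theorem 2.2 of [14], where $X_0$, $Y_0$ and $\check V_t$ are required to have moments of some order $p>2$.

We turn to SGLD. Let $\ell(w;z)$ be the loss of a parameter $w\in\mathbb R^d$ at a data point $z\in\mathcal Z$, and let $z_1,\dots,z_n$ be independent samples from a law $\mathcal D$. The mini-batches $I_0,I_1,\dots$ are independent uniformly chosen subsets of $\{1,\dots,n\}$ of size $B$. As usual, the samples, the mini-batches, the initial value $X_0$ and $W$ are mutually independent. Put

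$$
L(w)=E_{z\sim\mathcal D}[\ell(w;z)],\qquad L_n(w)=\frac1n\sum_{i=1}^n\ell(w;z_i),\qquad L_{n,k}(w)=\frac1B\sum_{i\in I_k}\ell(w;z_i).
$$

Given a step size $\eta>0$ and an inverse temperature $\beta>0$, set $\sigma=\sqrt{2/\beta}$. Starting from $X_0$, define the continuous processes

$$
\begin{aligned}
dX^{(n)}_t&=-\nabla L_n(X^{(n)}_t)\,dt+\sigma\,dW_t,\\
dX^{(n,\eta,B)}_t&=-\nabla L_{n,k}(X^{(n,\eta,B)}_{k\eta})\,dt+\sigma\,dW_t,\qquad k\eta\le t<(k+1)\eta .
\end{aligned}
$$

The full-batch scheme is $X^{(n,\eta)}=X^{(n,\eta,n)}$. We call $F\in C^1(\mathbb R^d;\mathbb R)$ *$(m,b)$-dissipative* if $\langle\nabla F(x),x\rangle\ge m|x|^2-b$ for all $x$, and *$M$-smooth* if $\nabla F$ is $M$-Lipschitz.

**Assumption 2.3.** *We have $E|X_0|^4<\infty$ and $\sup_z|\ell(0;z)|<\infty$. There are $m,b,M,A>0$ such that every $\ell(\cdot;z)$ is $(m,b)$-dissipative and $M$-smooth, with $|\nabla\ell(0;z)|\le A$.*

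Let $\alpha_0=(m,b,M,\beta,A,E|X_0|^4,d)$. The symbol $O_\alpha(g)$ denotes a quantity bounded by $g$ times a constant depending only on $\alpha$. Set $v=\frac{n-B}{B(n-1)}$, with $v=0$ when $B=n$.

**Theorem 2.4.** *Suppose that Assumption 2.3 holds, and let $\eta_0=\min\{1,\,1/m,\,m/(2M^2)\}$. For all $t\ge0$ and $0<\eta\le\eta_0$,*

1. $|E[L(X^{(n)}_t)]-E[L_n(X^{(n)}_t)]|\le O_{\alpha_0}(n^{-1})$,
2. $|E[L(X^{(n,\eta)}_t)]-E[L(X^{(n)}_t)]|\le O_{\alpha_0}(\eta^{1/2})$,
3. $|E[L(X^{(n,\eta,B)}_t)]-E[L(X^{(n,\eta)}_t)]|\le O_{\alpha_0}(\eta^{1/2}+v^{1/2})$.

This is Theorem 2.4 of [14]. The proof there runs the argument of Eberle, Guillin and Zimmer [5] three times, using Tanaka's formula and a concave function defined by iterated integrals. We keep the product form of their distance, which builds on [8] and was applied to generalization bounds in [7]. However, we use an elementary $C^2$ concave function and run the argument once. Our constants are not optimized.

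Explicit concave functions have been used with reflection coupling before, for example in [12]. Deducing several error bounds from one comparison estimate is also the approach of [1, 16], for drifts that are contractive at long distances. That condition is not assumed here.

## 3. Proof of First Main Result

We use two facts: the solution is a Lipschitz function of its noise, and $Z$ accumulates little quadratic variation while $r_t<2\varepsilon$.

### 3.1. Auxiliary lemmas

**Lemma 3.1.** *For each $w\in\mathcal C$, the equation $y(t)=w(t)+\int_0^tG(s,y)\,ds$ has a unique solution $y=\Phi(w)\in\mathcal C$, and*

$$
\|\Phi(w)-\Phi(w')\|_t\le \mathrm e^{tK(t)}\|w-w'\|_t,\qquad 1+\|\Phi(w)\|_t\le \mathrm e^{tK(t)}(1+\|w\|_t).
$$

*Proof.* Picard iteration gives a solution. Gronwall's lemma, applied with the two bounds on $G$, gives the two inequalities and uniqueness. ∎

Thus $Y=\Phi(Y_0+\sigma W)$ and $Y^{(\varepsilon)}=\Phi(Y_0+\sigma N)$. With $D_t=V_t-\int_0^tG(s,Y^{(\varepsilon)})\,ds$, we have

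$$
dZ_t=dD_t+2\sigma h_te_t\langle e_t,dW_t\rangle .
$$

The noise of $Z$ is radial. So whenever $z\mapsto\psi(|z|)$ is $C^2$ on $\mathbb R^d$, Itô's formula reads

$$
d\psi(r_t)=\psi'(r_t)\langle e_t,dD_t\rangle+2\sigma^2h_t^2\psi''(r_t)\,dt+2\sigma h_t\psi'(r_t)\langle e_t,dW_t\rangle. \tag{3.1}
$$

The next lemma replaces the local time estimate in the proof of [14, Lemma 3.3]. It uses the classical device behind Tanaka's formula, a test function with bounded slope and large second derivative in a thin layer.

**Lemma 3.2.** *Let $\theta_t=h_t\chi_{\{r_t<2\varepsilon\}}$. There is a finite $a_t$, independent of $\varepsilon$ and $h_\varepsilon$, such that*

$$
\sigma^2E\int_0^t\theta_s^2\,ds\le2\varepsilon(\varepsilon+a_t).
$$

*Proof.* The matrix $I_d-2h_se_se_s^\top$ has operator norm at most $1$, so $E\|N\|_t\le2\sqrt{td}$ by Doob's inequality. By Lemma 3.1, the total variation of $D$ satisfies

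$$
E[\check D_t]\le a_t:=E[\check V_t]+tK(t)\,\mathrm e^{tK(t)}\big(1+E|Y_0|+2|\sigma|\sqrt{td}\big).
$$

Take $\psi(r)=\varepsilon\exp(-r^2/\varepsilon^2)$. Then $0\le\psi\le\varepsilon$, $|\psi'|\le1$, and

$$
\varepsilon\psi''(r)=(4x-2)\,\mathrm e^{-x},\qquad x=r^2/\varepsilon^2 .
$$

This is positive for $x\ge1$. It is at least $1/4$ for $1\le x\le4$, because $\mathrm e^x\le16x-8$ holds at both endpoints and $\mathrm e^x$ is convex. Since $h_s=0$ when $r_s\le\varepsilon$, we get $h_s^2\psi''(r_s)\ge\theta_s^2/(4\varepsilon)$ for all $s$. The stochastic integral in (3.1) has a bounded integrand, so taking expectations gives

$$
\frac{\sigma^2}{2\varepsilon}\,E\int_0^t\theta_s^2\,ds\le E[\psi(r_t)-\psi(r_0)]+E[\check D_t]\le\varepsilon+a_t. \qquad ∎
$$

### 3.2. Proof of Theorem 2.2

(1) With $r_s$ and $e_s$ still those of the ARC, define

$$
\hat W_t=\int_0^t\big(I_d-2\chi_{\{r_s\ge2\varepsilon\}}e_se_s^\top\big)\,dW_s,\qquad \hat Y^{(\varepsilon)}=\Phi(Y_0+\sigma\hat W).
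$$

The integrand is an orthogonal matrix. By Lévy's characterization [10, Theorem 3.3.16], $\hat W$ is an $\{\mathcal F_t\}$-Brownian motion, and in particular it is independent of $Y_0$. Hence $\mathcal L(\hat Y^{(\varepsilon)})=\mathcal L(Y)$.

Since $h_s=\theta_s+\chi_{\{r_s\ge2\varepsilon\}}$, we have $\hat W_t-N_t=2\int_0^t\theta_se_se_s^\top dW_s$. Lemma 3.1, Doob's inequality and Lemma 3.2 give

$$
\begin{aligned}
E\big[\|Y^{(\varepsilon)}-\hat Y^{(\varepsilon)}\|_t^2\big]
&\le \mathrm e^{2tK(t)}\sigma^2E\big[\|N-\hat W\|_t^2\big]\\
&\le16\,\mathrm e^{2tK(t)}\sigma^2E\int_0^t\theta_s^2\,ds
\le32\,\mathrm e^{2tK(t)}(1+a_t)\,\varepsilon .
\end{aligned}
$$

(2) The laws $\mathcal L(X,\hat Y^{(\varepsilon)})$ all have the marginals $\mathcal L(X)$ and $\mathcal L(Y)$. They are therefore tight, since each marginal is tight on the Polish space $\mathcal C$ and products of compact sets are compact (cf. [15, Lemma 4.4]). By Prohorov's theorem, a subsequence converges weakly to some $\gamma$, which has the same marginals. By (1), $Y^{(\varepsilon)}-\hat Y^{(\varepsilon)}\to0$ in probability in $\mathcal C$. Hence $\mathcal L(X,Y^{(\varepsilon)})\to\gamma$ along the same subsequence. ∎

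## 4. Bounds on the Effect of a Drift Perturbation on Langevin Dynamics

This section proves the estimate behind all three parts of Theorem 2.4 and deduces part (1). From now on, $\sigma=\sqrt{2/\beta}$.

### 4.1. An explicit distance function

Let $c_0=4b+2d\sigma^2$ and $R=\sqrt{2(1+c_0/m)}$. Choose an integer $q\ge3$ with

$$
\sigma^2(q-1)/R\ge2R(M+4\sigma^2)+1, \tag{4.1}
$$

and set

$$
f(r)=1-\Big(1-\frac r{2R}\Big)_+^q,\qquad \kappa=\max\Big\{1,\frac{c_0+m}{f'(R)}\Big\},\qquad c=\frac m\kappa .
$$

On $[0,\infty)$, the function $f$ is $C^2$, nondecreasing and concave, with $f(0)=0$ and $f=1$ on $[2R,\infty)$. For $x,y\in\mathbb R^d$, write

$$
r=|x-y|,\qquad S=|x|^2+|y|^2,\qquad U=\kappa+S,\qquad \rho(x,y)=f(r)\,U .
$$

**Lemma 4.1.** *For all $x,y\in\mathbb R^d$,*

$$
U\{2\sigma^2f''(r)+Mrf'(r)\}+4\sigma^2rf'(r)+f(r)(c_0-2mS)\le-c\,\rho(x,y). \tag{4.2}
$$

*If $H$ is $M$-smooth and $|\nabla H(0)|\le A$, then*

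$$
|H(x)-H(y)|\le(A+M|x|+M|y|)\,r\le\frac{3(A+M)}{f(1)}\,\rho(x,y). \tag{4.3}
$$

*Proof.* We have $f''\le-\frac{q-1}{2R}f'$, $rf'(r)\le2Rf'(r)$ and $U\ge\kappa\ge1$. By (4.1), the first two terms of (4.2) therefore sum to at most $-\kappa f'(r)$. Next,

$$
f(r)(c_0+m-mS)\le\kappa f'(r).
$$

For $r\le R$, this holds because the left side is at most $c_0+m\le\kappa f'(R)$. For $r>R$, it holds because $S\ge r^2/2\ge1+c_0/m$. So the left side of (4.2) is at most $-mf(r)(1+S)\le-c\rho(x,y)$.

The first inequality in (4.3) is the mean value theorem. The second follows from $r\le(1+|x|+|y|)\min\{r,1\}$, $(1+|x|+|y|)^2\le3U$ and $f(r)\ge f(1)\min\{r,1\}$. ∎

### 4.2. A time-uniform bound for the perturbed dynamics

**Proposition 4.2.** *Let $F$ be $(m,b)$-dissipative and $M$-smooth, and let $H$ be $M$-smooth with $|\nabla H(0)|\le A$. Let $u$ be progressively measurable, and suppose that*

$$
dX_t=\{-\nabla F(X_t)+u_t\}\,dt+\sigma\,dW_t,\qquad dY_t=-\nabla F(Y_t)\,dt+\sigma\,dW_t,\qquad Y_0=X_0 .
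$$

*If $\Lambda=\sup_t\|1+|X_t|^2\|_{L^2}$ and $\delta=\sup_t\|u_t\|_{L^2}$ are finite, then*

$$
\sup_{t\ge0}\big|E[H(X_t)]-E[H(Y_t)]\big|\le O_{m,b,M,\beta,A,d}(\Lambda\delta).
$$

*Proof.* Assumption 2.1 holds with $V_t=\int_0^t\{-\nabla F(X_s)+u_s\}\,ds$ and $G(t,\varphi)=-\nabla F(\varphi(t))$. Consider the ARC (2.1), and let $S_t,U_t$ be the values of $S,U$ at $(X_t,Y^{(\varepsilon)}_t)$. Below, $C$ denotes constants depending only on $m,b,M,\beta,d$.

**Step 1. Itô's formula.** To remove the corner of $f(|z|)$ at the origin, put

$$
f_\varepsilon(r)=1-\int_r^\infty h_\varepsilon(2a)f'(a)\,da .
$$

This $C^2$ function is constant near $0$ and equals $f$ on $[\varepsilon,\infty)$. It satisfies $f\le f_\varepsilon\le1$ and $0\le f_\varepsilon'\le f'$.

In the next display, the inequalities concern the drifts, and the local martingale parts are exact. The first line uses (3.1), $M$-smoothness, and the fact that $h_t=0$ for $r_t\le\varepsilon$. The second uses dissipativity and the bound $1$ on the operator norm of $I_d-2h_te_te_t^\top$.

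$$
\begin{aligned}
df_\varepsilon(r_t)&\le\big\{f'(r_t)(Mr_t+|u_t|)+2\sigma^2h_t^2f''(r_t)\big\}\,dt+2\sigma h_tf'(r_t)\langle e_t,dW_t\rangle,\\
dU_t&\le\big\{c_0-2mS_t+2|X_t||u_t|\big\}\,dt+2\sigma\big\langle X_t+(I_d-2h_te_te_t^\top)Y^{(\varepsilon)}_t,\,dW_t\big\rangle .
\end{aligned}
$$

By the product rule, the drift $J_t$ of $P_t=f_\varepsilon(r_t)U_t$ satisfies

$$
\begin{aligned}
J_t\le{}&U_t\{2\sigma^2h_t^2f''(r_t)+Mr_tf'(r_t)\}+4\sigma^2h_tf'(r_t)\big\langle e_t,X_t+(1-2h_t)Y^{(\varepsilon)}_t\big\rangle\\
&+f_\varepsilon(r_t)(c_0-2mS_t)+\{U_tf'(r_t)+2|X_t|\}\,|u_t| .
\end{aligned}\tag{4.4}
$$

**Step 2. Bound on the drift.** If $r_t\le2R$, then $|Y_t^{(\varepsilon)}|\le|X_t|+2R$ and so $U_t\le C(1+|X_t|^2)$. Otherwise $f'(r_t)=0$. The last term of (4.4) is thus at most $C(1+|X_t|^2)|u_t|$. For the other three terms there are two cases.

- If $r_t\ge2\varepsilon$, then $h_t=1$ and $f_\varepsilon(r_t)=f(r_t)$. The three terms form the left side of (4.2), so their sum is at most $-cP_t$.
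- If $r_t<2\varepsilon$, then $r_t\le 2R$, $h_t=\theta_t$ and $f_\varepsilon(r_t)\le f(2\varepsilon)\le C\varepsilon$. Since $f''\le0$, their sum plus $cP_t$ is at most $C(1+|X_t|^2)(\varepsilon+\theta_t)$.

In both cases,

$$
J_t+cP_t\le C(1+|X_t|^2)(|u_t|+\varepsilon+\theta_t).
$$

**Step 3. The limit $\varepsilon\to0$.** Apply this bound to the nonnegative process $\mathrm e^{ct}P_t$. Localization, Fatou's lemma and the Cauchy–Schwarz inequality give

$$
E[\rho(X_t,Y^{(\varepsilon)}_t)]\le E[P_t]\le f(\varepsilon)E[U_0]+C\Lambda\int_0^t\mathrm e^{-c(t-s)}\big(\delta+\varepsilon+\|\theta_s\|_{L^2}\big)\,ds .
$$

Fix $t$. By Lemma 3.2, $\int_0^t\|\theta_s\|_{L^2}\,ds\to0$ as $\varepsilon\to0$. Hence (4.3) yields

$$
\limsup_{\varepsilon\to0}\big|E[H(X_t)]-E[H(Y^{(\varepsilon)}_t)]\big|\le\frac{3(A+M)}{f(1)}\cdot\frac{C\Lambda\delta}{c}.
$$

Finally, $Y_t\in L^2$ by Lemma 3.1. By Theorem 2.2 (1), $\hat Y^{(\varepsilon)}_t$ has the law of $Y_t$ and $\|Y^{(\varepsilon)}_t-\hat Y^{(\varepsilon)}_t\|_{L^2}\to0$. The first inequality of (4.3) then gives $E[H(Y^{(\varepsilon)}_t)]\to E[H(Y_t)]$. ∎

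### 4.3. Proof of Theorem 2.4 (1)

We use the replace-one-sample argument of [3, 9]. Let $z'$ be a further independent sample. Write $L_n^{[i]}$ and $X^{[i]}$ for $L_n$ and $X^{(n)}$ with $z_i$ replaced by $z'$.

For fixed $z_1,\dots,z_n,z'$, apply Proposition 4.2 with $X=X^{(n)}$, $Y=X^{[i]}$, $F=L_n^{[i]}$, $H=\ell(\cdot;z_i)$ and

$$
u_t=\tfrac1n\{\nabla\ell(X_t;z')-\nabla\ell(X_t;z_i)\},\qquad |u_t|\le\tfrac2n(A+M|X_t|).
$$

Lemma A.1 gives $\Lambda=O_{\alpha_0}(1)$ and $\delta=O_{\alpha_0}(n^{-1})$. Integrating over the samples, we obtain

$$
\big|E[\ell(X^{(n)}_t;z_i)]-E[\ell(X^{[i]}_t;z_i)]\big|\le O_{\alpha_0}(n^{-1}).
$$

The variable $X^{[i]}_t$ is independent of $z_i$ and has the law of $X^{(n)}_t$. The second expectation therefore equals $E[L(X^{(n)}_t)]$. Averaging over $i$ proves the claim. ∎

## 5. Bounds on the Discretization and Mini-batch Errors

Both errors are drift perturbations of the same diffusion $X^{(n)}$, so we treat them together.

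### 5.1. A time-uniform bound for the difference between SGLD and the diffusion

**Proposition 5.1.** *Under Assumption 2.3, for $t\ge0$ and $0<\eta\le\eta_0$,*

$$
\big|E[L(X^{(n,\eta,B)}_t)]-E[L(X^{(n)}_t)]\big|\le O_{\alpha_0}(\eta^{1/2}+v^{1/2}).
$$

*Proof.* Fix the samples and regard the mini-batches as $\mathcal F_0$-measurable. Differentiation under the expectation shows that $L$ is $M$-smooth with $|\nabla L(0)|\le A$. We apply Proposition 4.2 with $X=X^{(n,\eta,B)}$, $F=L_n$, $H=L$ and, for $k\eta\le t<(k+1)\eta$,

$$
u_t=\{\nabla L_n(X_t)-\nabla L_n(X_{k\eta})\}+\{\nabla L_n(X_{k\eta})-\nabla L_{n,k}(X_{k\eta})\}.
$$

By Lemma A.1, both $\Lambda$ and $Q=\sup_t\|A+M|X_t|\|_{L^2}$ are $O_{\alpha_0}(1)$. The first bracket has $L^2$ norm at most

$$
M\|X_t-X_{k\eta}\|_{L^2}\le M\big(\eta Q+\sigma\sqrt{\eta d}\big).
$$

Since $I_k$ is independent of $X_{k\eta}$, Lemma A.2 bounds the $L^2$ norm of the second bracket by $v^{1/2}Q$. Thus $\delta=O_{\alpha_0}(\eta^{1/2}+v^{1/2})$. Integrating over the samples finishes the proof. ∎

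### 5.2. Proof of Theorem 2.4 (2) and (3)

Part (2) is the case $B=n$ of Proposition 5.1. Part (3) follows from Proposition 5.1, part (2) and the triangle inequality. ∎

## A. Appendix

Both lemmas below are standard. We work under Assumption 2.3 with the samples fixed. As averages of the losses, $L_n$ and $L_{n,k}$ are $(m,b)$-dissipative, and their gradients at $x$ are bounded by $A+M|x|$.

**Lemma A.1.** *If $X=X^{(n)}$, or $X=X^{(n,\eta,B)}$ with $\eta\le\eta_0$, then $\sup_tE|X_t|^4=O_{\alpha_0}(1)$.*

*Proof.* Let $c_1=2(b+A^2)+(d+2)\sigma^2$. The generator of $X^{(n)}$ applied to $|x|^4$ is at most

$$
-4m|x|^4+2c_1|x|^2\le-3m|x|^4+c_1^2/m .
$$

Itô's formula for $\mathrm e^{3mt}|X_t|^4$, with localization, gives $E|X_t|^4\le E|X_0|^4+c_1^2/(3m^2)$.

For the discrete scheme, let $0\le s\le\eta$, $x=X_{k\eta}$ and $y=x-s\nabla L_{n,k}(x)$. By the choice of $\eta_0$,

$$
|y|^2\le|x|^2-2s(m|x|^2-b)+2s^2(M^2|x|^2+A^2)\le(1-ms)|x|^2+2s(b+A^2).
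$$

Given $x$ and $I_k$, the variable $X_{k\eta+s}$ is Gaussian with mean $y$ and covariance $\sigma^2sI_d$. The conditional expectation of $|X_{k\eta+s}|^4$ is therefore

$$
|y|^4+2(d+2)\sigma^2s|y|^2+d(d+2)\sigma^4s^2\le\big(|y|^2+(d+2)\sigma^2s\big)^2 .
$$

By Minkowski's inequality, $g(t)=E[|X_t|^4]^{1/2}$ satisfies $g(k\eta+s)\le(1-ms)g(k\eta)+c_1s$. Induction on $k$ gives $g(t)\le\max\{g(0),c_1/m\}$. ∎

**Lemma A.2.** *For $w\in\mathbb R^d$, we have $E|\nabla L_{n,k}(w)-\nabla L_n(w)|^2\le v\,(A+M|w|)^2$.*

*Proof.* The case $B=n$ is trivial, so let $B<n$. The vectors $g_i=\nabla\ell(w;z_i)-\nabla L_n(w)$ sum to zero, so $\sum_{i\ne j}\langle g_i,g_j\rangle=-\sum_i|g_i|^2$. Hence

$$
E\Big|\frac1B\sum_{i\in I_k}g_i\Big|^2=\frac1{B^2}\Big(\frac Bn-\frac{B(B-1)}{n(n-1)}\Big)\sum_{i=1}^n|g_i|^2=\frac vn\sum_{i=1}^n|g_i|^2 .
$$

Finally, $\sum_i|g_i|^2\le\sum_i|\nabla\ell(w;z_i)|^2\le n(A+M|w|)^2$. ∎

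## References

[1] J. Bao and J. Hao. Uniform-in-time estimates for mean-field type SDEs and applications. arXiv:2405.04047, 2024.

[2] J. Bao and J. Wang. Long time behavior of one-dimensional McKean–Vlasov SDEs with common noise. arXiv:2401.07665, 2024.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.

[4] A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.

[5] A. Eberle, A. Guillin and R. Zimmer. Quantitative Harris-type theorems for diffusions and McKean–Vlasov processes. *Trans. Amer. Math. Soc.* 371, 2019.

[6] A. Eberle and R. Zimmer. Sticky couplings of multidimensional diffusions with different drifts. *Ann. Inst. Henri Poincaré Probab. Stat.* 55, 2019.

[7] T. Farghly and P. Rebeschini. Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS*, 2021.

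[8] M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

[9] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.

[10] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[11] T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.

[12] D. Luo and J. Wang. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. *Math. Nachr.* 289, 2016.

[13] P. Protter. *Stochastic Integration and Differential Equations*, 2nd ed. Springer, 2004.

[14] K. Suzuki. Weak convergence of approximate reflection coupling and its application to non-convex optimization. arXiv:2205.11970, 2022.

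[15] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[16] Y. Zhang and M. Song. Uniform-in-time error estimates for McKean–Vlasov SDEs with common noise and stochastic algorithms. arXiv:2606.14170, 2026.
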